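# Sequential Nonparametric Regression on Arbitrary Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sequential local polynomial algorithm that spends $O((\log n\log\log n)^2)$ operations on the $n$th observation and attains the minimax rate, with no logarithmic loss, simultaneously over Besov balls $B^s_{p,q}([0,1]^D)$. The result covers all $0<p\le\infty$ and all $s>D/p$ up to the order of the polynomials. The smoothness, the radius and the horizon are unknown, and the covariates may be chosen by an adversary. If the responses are also adversarial, the same algorithm attains the minimax regret up to a constant. Earlier algorithms for this problem take polynomial time per observation and lose logarithmic factors. The main idea is to start each local fit from the algorithm's own past predictions.

## 1. Introduction

A regression estimator for streaming data should be as accurate as a batch estimator and cheap to update. Consider the model

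$$Y_t=m(X_t)+\epsilon_t,\qquad X_t\in[0,1]^D. \tag{1.1}$$

If $m$ has $s$ derivatives and the data are independent, the minimax risk after $n$ observations has order $n^{-2s/(2s+D)}$ (Stone, 1982). Gu & Lafferty (2012, Theorem 3.3) show, for $D=1$ and $m\in C^d$, that local polynomial regression keeps this rate when each point receives its own bandwidth on arrival. An update takes time proportional to the size of the grid on which the estimate is kept. Their analysis requires iid data, their mixing procedure adapts to a finite list of global smoothness orders, and they leave adaptation over Besov spaces open.

We remove these three restrictions together and make the update time polylogarithmic. For any covariate sequence, even one that reacts to past responses, our predictions satisfy

$$\mathbb E\sum_{t\le n}(\widehat Y_t-m(X_t))^2=O\big(n^{D/(2s+D)}\big) \tag{1.2}$$

on Besov balls with $s>D/p$. For iid data this gives the minimax risk at every sample size. If (1.1) is dropped and the responses are arbitrary bounded numbers, the regret against the ball is $O(n^{D/(2s+D)})$, $O(\sqrt n\log n)$ or $O(n^{1-s/D})$, according as $s$ is above, at or below $D/2$. All of these orders are optimal.

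The rates are known when computation is unrestricted. Rakhlin & Sridharan (2014) identify the exponents for adversarial regression. Gaillard & Gerchinovitz (2015) attain them by chaining over exponentially large nets, and give a polynomial time version for Hölder classes that loses logarithmic factors. The closest work is that of Liautaud et al. (2025), who adapt to Besov smoothness for $p\ge1$. Their first algorithm takes logarithmic time per round, but its regret bound is at best $\sqrt n$. Their second reaches the optimal exponent by aggregating over a grid of initial coefficients with mesh $n^{-1/2}$. It therefore updates polynomially many experts per round, and pays the logarithm of their number on each cell. Liautaud et al. (2026) use a similar grid to obtain high-probability, noise-adaptive bounds for iid data.

Faster methods exist in narrower settings. Baby & Wang (2019) and Chatterjee & Goswami (2023) obtain spatial adaptation in nearly linear time, up to logarithmic factors, for lattice covariates and stochastic noise. Kpotufe & Orabona (2013) maintain a regression tree in logarithmic time for Lipschitz functions. The one-pass estimators of Zhang & Simon (2022) and Quan & Lin (2024) assume independent data and global smoothness. We know of no earlier algorithm with polylogarithmic update time that attains the exact order of the minimax regret for $s>D/2$.

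The difficulty is that a polynomial learned from scratch costs about $\log n$ in regret, and this is paid once for each cell of a partition. We reduce the average cost to a constant. A change of response makes the regret bound also control the distance between our predictions and the comparison function. Past predictions can then supply a starting polynomial for each new cell. A Remez inequality shows that, in whatever order the covariates arrive, most cells have a nearby well-conditioned set of such predictions.

Section 2 describes the algorithm. Section 3 proves the main result, Theorem 3.1, and its optimality. Section 4 treats iid data, regionally varying smoothness and other losses. Standard arguments are collected in the appendix.

## 2. Sequential Local Polynomial Smoothing

We use one model for both kinds of response. In round $t$ the algorithm sees $X_t$, predicts $\widehat Y_t$, and then sees

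$$Y_t=\mu_t+\epsilon_t,\qquad |\mu_t|\le1,\qquad \mathbb E_t e^{\lambda\epsilon_t}\le e^{\lambda^2/2}\quad(\lambda\in\mathbb R). \tag{2.1}$$

Here $\mathbb E_t$ is expectation given $\mathcal F_t$, where $(\mathcal F_t)$ is a filtration and $\mathcal F_t$ contains the earlier data, $X_t$ and $\mu_t$. Model (1.1) is the case $\mu_t=m(X_t)$. Arbitrary sequences with $|Y_t|\le1$ are the case $\epsilon_t=0$. Any known bound on the signal and the noise level can be scaled to one.

Fix an integer $d\ge1$. A *polynomial* will always have total degree at most $d-1$. The cube $[0,1]^D$ is the *cell* of depth 0, and a cell of depth $i$ has two children, obtained by halving coordinate $1+(i\bmod D)$. The set $\mathcal D_i$ of cells of depth $i$ is a partition of the cube into $2^i$ parts.

Put $\|P\|_I^2=|I|^{-1}\int_IP^2$. Let $\phi_I$ be the vector of orthonormal polynomials for this norm, obtained by rescaling a fixed basis on the cube. By equivalence of norms, $|\phi_I|\le C$ on $I$ and $\sup_I|P|\le C\|P\|_I$.

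### 2.1. Two basic procedures

**Mixing.** Experts $e$ have prior weights $w_e>0$. In round $t$ some experts are awake and predict $a_{e,t}$. The mixture predicts their average $a_t$ with weights proportional to $w_e\exp(\rho R_e)$, where $\rho=1/2000$ and $R_e$ is initially zero. On receiving a response $z_t$, it adds $(a_t-z_t)^2-(a_{e,t}-z_t)^2$ to $R_e$ for each awake expert. This is a version of the specialist scheme of Freund et al. (1997).

**Recursive least squares.** A learner on a cell $I$ keeps coefficients $\theta$ and a matrix $M$. It starts from a given polynomial and from $M=\varsigma^{-1}\mathrm{Id}$, where $\varsigma$ is called its variance. Given $\phi=\phi_I(X_t)$, it projects $\theta$, in the norm defined by $M$, onto the slab $\{|\theta^T\phi|\le2\}$. It predicts $a=\theta^T\phi$, receives $z_t$, and sets

$$M\leftarrow M+\phi\phi^T,\qquad \theta\leftarrow\theta-(a-z_t)M^{-1}\phi. \tag{2.2}$$

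The projection moves $\theta$ along $M^{-1}\phi$ and has a closed form. This is the online Newton step of Hazan et al. (2007) with the projection of Luo et al. (2016).

### 2.2. Shrinking the bandwidth

The algorithm restarts at times $1,2,4,\dots$. We describe one epoch, of length $T=2^K$, and all sums over rounds refer to this epoch. There is a forecaster for each resolution $J=0,\dots,K$. Forecaster $J$ uses the numbers

$$\eta_j=2^{J-K}4^{d(J-j)},\qquad 0\le j\le J.$$

It gives a cell of depth $j<J$ a quota of $\lfloor1/\eta_j\rfloor$ rounds, and a cell of depth $J$ an unlimited quota. Round $t$ is *assigned* to the largest cell containing $X_t$ whose quota is not yet used. The bandwidth thus shrinks as in Gu & Lafferty (2012), but according to local counts. Slivkins (2014) uses similar quotas for contextual bandits. If $j(t)$ is the depth of the assigned cell, then

$$\eta_{j(t)}\le1,\qquad \sum_t\eta_{j(t)}\le\sum_{j<J}2^j+T\eta_J\le2^{J+1}. \tag{2.3}$$

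A cell $Q\in\mathcal D_j$ is *opened* when it is first assigned a round. At that moment it receives a *starting polynomial* $\widehat P_Q$. For a cell $A$, let $G_A$ be the sum of $\phi_A(X_t)\phi_A(X_t)^T$ over all earlier rounds with $X_t\in A$. Let $l(Q)$ be the least $l\in\{1,\dots,j\}$ for which the ancestor $A\in\mathcal D_{j-l}$ of $Q$ satisfies

$$G_A\succeq4^{-l}\eta_{j-1}^{-1}\,\mathrm{Id}. \tag{2.4}$$

Then $\widehat P_Q$ is the least squares polynomial for the earlier pairs $(X_t,\widehat Y_t)$ with $X_t\in A$. Note that it is fitted to the final *predictions*. If no ancestor qualifies, put $l(Q)=\infty$ and $\widehat P_Q=0$. If $\|\widehat P_Q\|_Q>2$, reset $\widehat P_Q$ to zero.

### 2.3. The complete algorithm

Let $H=\lceil K\log_2(K+2)\rceil$. Forecaster $J$ predicts a sum $u_t+v_t$.

The term $u_t$ is a mixture of least squares learners. There is a learner $(Q,I,r)$ for each $Q\in\mathcal D_j$ with $j\le J$, each cell $I\subseteq Q$ of depth $j+l\le H$, and each integer $0\le r\le\lceil\log_2(K+1)\rceil$. It works on $I$, starts from $\widehat P_Q$ with variance $\eta_j2^{2^r}$, and has prior weight $4^{-l}2^{-r}$. It is awake, and is updated, when the round is assigned to $Q$ and $X_t\in I$. The prior weights sum to at most $2^{J+3}$.

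The term $v_t$ is a multiscale gradient correction, in the spirit of the chaining of Gaillard & Gerchinovitz (2015). Let

$$\pi_i=\frac1{(1+|i-J|)^2}+\frac1{(1+|i-K|)^2}+\frac{\mathbf 1\{i\le K\}}{K+1}.$$

Let $\Phi(x)$ be the vector with a block $\sqrt{\pi_i}\,\phi_I(x)\mathbf 1_I(x)$ for each $I\in\mathcal D_{i+1}$, $0\le i<H$. It has $H$ nonzero blocks, and $|\Phi(x)|\le C$. The forecaster keeps a vector $\vartheta_j$ for each $j\le J$, initially zero.

**Algorithm 1 (round $t$).**

1. Each forecaster assigns the round to a cell, opens that cell if necessary, and computes $u_t$. With $j=j(t)$, it projects $\vartheta_j$ orthogonally onto $\{|\vartheta^T\Phi(X_t)|\le2\}$ and sets $v_t=\vartheta_j^T\Phi(X_t)$.
2. The prediction $\widehat Y_t\in[-4,4]$ is the mixture of the forecasts $u_t+v_t$, with prior weights $2^{-J}$.
3. After $Y_t$ is seen, this outer mixture is updated with the reflected response $Z_t=2Y_t-\widehat Y_t$.
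4. Each forecaster computes $g_t=u_t+v_t-Z_t$. It updates its own mixture and its awake learners with the response $Z'_t=u_t-2g_t$, and sets $\vartheta_j\leftarrow\vartheta_j-\eta_j(g_t+v_t)\Phi(X_t)$.

Reflection is a form of the quadratic surrogate loss of van Erven & Koolen (2016). We use it through the identity

$$(\widehat Y_t-Z_t)^2-(a-Z_t)^2=2\big[(\widehat Y_t-Y_t)^2-(a-Y_t)^2\big]+(\widehat Y_t-a)^2, \tag{2.5}$$

valid for all $a\in\mathbb R$. The last term will pay for errors in the starting polynomials.

All states are stored in binary trees whose nodes are created on first use. The matrices $G_A$ and the sums $\sum\phi_A(X_t)\widehat Y_t$ are updated along one path. In a round, each forecaster opens at most one cell, at cost $O(K)$, and updates $O(H\log K)$ learners and $H$ blocks of $\vartheta_j$. For fixed $d$ and $D$, round $n$ therefore takes

$$O(KH\log K)=O\big((\log n\log\log n)^2\big) \tag{2.6}$$

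operations in the worst case. Real arithmetic, square roots and exponentials count as one operation each.

## 3. Risk Analysis

For a function $m$ on the cube, let $b_I=\min_P\sup_I|m-P|$, and let $P_I$ be a minimizing polynomial. Note that $b_I$ can only decrease on passing to a subcell. For $0<p\le\infty$, $D/p<s\le d$ and $L\ge1$, put $\alpha=s/D$ and $\gamma=2\alpha+1$. Let $\mathcal B(s,p,L)$ be the class of functions with $|m|\le1$ and

$$\Big(2^{-i}\sum_{I\in\mathcal D_i}b_I^p\Big)^{1/p}\le L2^{-\alpha i}\qquad\text{for all }i\ge0, \tag{3.1}$$

with a maximum when $p=\infty$. From now on, constants $C$ depend only on $d,D,s,p$.

**Lemma 3.1.** *Let $m$ be continuous with $|m|\le1$. If its $d$th modulus of smoothness satisfies $\omega_d(m,h)_p\le Lh^s$ for all $h>0$, then $m\in\mathcal B(s,p,CL)$.*

The classes thus cover the Besov balls $B^s_{p,q}$ for $s<d$ and all $q$. They also cover the Hölder and Sobolev balls of order $s\le d$, including $C^d$. The proof is in Section A.1.

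The next lemma, proved in Section A.2, records the guarantees of the two basic procedures. Part (i) follows the analysis of exponential weights under noise by Catoni (2004) and Yang (2004).

**Lemma 3.2.** *(i) For each mixture in Algorithm 1 and any random set $\mathcal S$ of its experts,*

$$\rho\,\mathbb E\sum_{e\in\mathcal S}R_e\le\sum_ew_e+\mathbb E\sum_{e\in\mathcal S}\log(1/w_e).$$

*(ii) Suppose a least squares learner on $I$ starts from $P_0$ with variance $\varsigma$ and runs for $N$ rounds. For every polynomial $P$ with $|P|\le2$ on $I$,*

$$\sum_t\big[(a_t-z_t)^2-(P(X_t)-z_t)^2\big]\le\frac{\|P-P_0\|_I^2}{\varsigma}+\sum_t\lambda_t(a_t-z_t)^2,$$

*where $\lambda_t\ge0$ is known before $z_t$ is seen and $\sum_t\lambda_t\le C\log(1+N\varsigma)$.*

Fix $m\in\mathcal B(s,p,L)$. The classes grow as $p$ decreases, so we may assume $p<\infty$. In the remaining lemmas we consider an epoch, or a fixed initial part of it, and a forecaster $J\le K$ such that

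$$L^2T\le2^{\gamma J}. \tag{3.2}$$

Since $\alpha\le d$, this gives $L2^{-\alpha j}\le\sqrt{\eta_j}$ for all $j\le J$. Hence, by (3.1),

$$\sum_{I\in\mathcal D_i}\big(b_I/\sqrt{\eta_j}\big)^\tau\le2^j\,2^{-(\alpha\tau-1)(i-j)}\qquad(0<\tau\le p,\ i\ge j). \tag{3.3}$$

Condition (3.2) also gives $L\le T^\alpha$, so $b_I\le T^\alpha2^{-(\alpha-1/p)H}$ for $I\in\mathcal D_H$. We assume $K\ge K_0$, where $K_0$ depends only on $\alpha$ and $p$ and makes this bound at most $1/T$. Finally, put

$$\mathcal E=\sum_t(\widehat Y_t-m(X_t))^2.$$

### 3.1. The Starting Polynomials

Both lemmas in this section hold for every data sequence. Let $c_0=1/(dD)$.

**Lemma 3.3.** *Suppose $1\le j\le J$ and $\eta_{j-1}\le1$. For $0\le l\le j$, at most $C2^{j-c_0l}$ opened cells $Q\in\mathcal D_j$ have $l(Q)>l$.*

*Proof.* We use the Remez inequality of Brudnyi & Ganzburg (1973). If $A\subset\mathbb R^D$ is a convex body, $F\subseteq A$ has positive measure, and $P$ has degree at most $d$, then

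$$\sup_A|P|\le(4D|A|/|F|)^d\sup_F|P|.$$

The case $l=0$ is trivial. For $l\ge1$, fix $A\in\mathcal D_{j-l}$, and let $Q_1,\dots,Q_k\subset A$ be the opened cells of depth $j$ with $l(Q)>l$. Assume $k\ge1$. When the last of them is opened, (2.4) fails for $A$. So some polynomial with $\|P\|_A=1$ satisfies $\sum P(X_t)^2<4^{-l}/\eta_{j-1}$, where the sum is over the earlier points in $A$.

At that time the parent of each $Q_h$ has used its quota, which is exactly $1/\eta_{j-1}$. The parent lies in $A$, so it contains a point where $|P|<2^{-l}$. Rescale $A$ to the unit cube. Then the parents have sides at most $2^{1-l/D}$, and the gradient of $P$ is bounded by $C$. Hence $|P|\le C2^{-l/D}$ on $\bigcup_hQ_h$, a set of volume $k2^{-l}$. The Remez inequality gives

$$1\le\sup_A|P|\le C(2^l/k)^d\,2^{-l/D},$$

so $k\le C2^{l-c_0l}$. Summing over the $2^{j-l}$ cells $A$ proves the lemma. □

For an opened cell $Q\in\mathcal D_j$, measure the error of its starting polynomial by

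$$x_Q=\eta_j^{-1}\sup_Q|\widehat P_Q-m|^2.$$

The reset ensures that $x_Q\le C/\eta_j\le CT$. It never increases $x_Q$, because $\|\widehat P_Q\|_Q>2$ implies $\sup_Q|\widehat P_Q-m|>1$.

**Lemma 3.4.** *Let $\nu=\min\{p/8,\ c_0/(4\gamma+8)\}$. Then*

$$\sum_{Q\text{ opened}}(1+x_Q)^\nu\le C2^J(1+2^{-J}\mathcal E)^\nu.$$

*Proof.* If $j\ge1$ and $\eta_{j-1}>1$, then $\eta_j>4^{-d}$ and $x_Q\le C$. These cells contribute at most $C2^J$, and we exclude them from now on.

By Lemma 3.3 with $l=j$, the number of cells with $l(Q)=\infty$, including the root, is at most

$$C\sum_{j\le J}2^{(1-c_0)j}\le C2^{(1-c_0/2)J}.$$

Each contributes at most $CT^\nu\le C2^{\nu\gamma J}$. Since $\nu\gamma\le c_0/4$, their total is at most $C2^J$.

Now let $l(Q)=l<\infty$, and let $A$ be the chosen ancestor, of depth $i=j-l$. Let $N_A$ be the total number of rounds with $X_t\in A$, and let $\mathcal E_A$ be their contribution to $\mathcal E$. Write $\widehat P$ for the fit before any reset. Then $\widehat P-P_A$ is the least squares fit to the values $\widehat Y_t-P_A(X_t)$. Projection does not increase the sum of squares, so (2.4) gives

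$$4^{-l}\eta_{j-1}^{-1}\|\widehat P-P_A\|_A^2\le2\mathcal E_A+2N_Ab_A^2.$$

Since $\eta_{j-1}=4^d\eta_j$ and $\eta_j^{-1}\le T2^{-i}$, it follows that

$$1+x_Q\le C4^ly_A,\qquad y_A=1+\mathcal E_A+(N_A+T2^{-i})b_A^2.$$

Over $A\in\mathcal D_i$, the averages of $\mathcal E_A$ and $N_A$ are at most $2^{-i}\mathcal E$ and $2^{-i}T$. Since $4\nu\le1$ and $8\nu\le p$, the Cauchy–Schwarz and Jensen inequalities, with (3.1) and (3.2), give

$$2^{-i}\sum_{A\in\mathcal D_i}y_A^{2\nu}\le1+(2^{-i}\mathcal E)^{2\nu}+(2TL^22^{-\gamma i})^{2\nu}\le C\big[(1+2^{-J}\mathcal E)2^{\gamma(J-i)}\big]^{2\nu}.$$

Each $A$ contains $2^l$ cells of depth $j$. By Lemma 3.3, at most $C2^{j-c_0l}$ cells of depth $j$ have $l(Q)=l$. Another application of Cauchy–Schwarz yields

$$\sum_{Q\in\mathcal D_j:\ l(Q)=l}(1+x_Q)^\nu\le C(1+2^{-J}\mathcal E)^\nu\;2^{j+\nu\gamma(J-j)}\;2^{(\nu(\gamma+2)-c_0/2)l}.$$

The last factor is at most $2^{-c_0l/4}$, and $\nu\gamma<1$. Summing over $l$ and $j\le J$ completes the proof. □

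### 3.2. Sequential Local Polynomial Regression

We compare the forecaster with two approximations of $m$. For $Q\in\mathcal D_j$ with $\eta_j\le1$, let $\mathcal P_Q$ be the partition of $Q$ into the maximal subcells $I$ with $b_I\le\sqrt{\eta_j}$. This is the adaptive partition of Birman & Solomjak (1967). If round $t$ is assigned to $Q$ and $X_t\in I\in\mathcal P_Q$, put $m^c_t=P_I(X_t)$. Define $m^f_t$ in the same way with the smaller threshold $\eta_j$. Since $\eta_j\ge1/T$, both partitions have depth at most $H$. We have

$$|m^c_t-m(X_t)|\le\sqrt{\eta_{j(t)}},\qquad|m^f_t-m(X_t)|\le\eta_{j(t)}. \tag{3.4}$$

**Lemma 3.5.** *The mixture $u_t$ satisfies*

$$\mathbb E\sum_t\big[(u_t-Z'_t)^2-(m^c_t-Z'_t)^2\big]\le C2^J+\tfrac12\mathbb E\,\mathcal E.$$

*Proof.* For an opened cell $Q$, let $r(Q)$ be the least $r\ge0$ with $2^{2^r}\ge\min(x_Q,T)$. This index is in the allowed range and is determined when $Q$ is opened. It satisfies $2^{r(Q)}\le1+2\log_2(1+x_Q)$. Let $\mathcal S$ consist of the learners $(Q,I,r(Q))$ with $Q$ opened and $I\in\mathcal P_Q$. Exactly one member of $\mathcal S$ is awake in round $t$, and its identity is $\mathcal F_t$-measurable.

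Apply Lemma 3.2(ii) to each member with $P=P_I$, noting that $|P_I|\le1+b_I\le2$ on $I$. Since $b_I\le\sup_Q|\widehat P_Q-m|$, the initial term is at most $4x_Q/2^{2^{r(Q)}}\le C$. If the learner is awake $N$ times, then $\sum\lambda_t\le C(2^{r(Q)}+N\eta_j)$. Moreover $\mathbb E_t(a_t-Z'_t)^2\le C$, because all predictions are bounded. By (2.3), the terms $N\eta_j$ sum to at most $2^{J+1}$.

Adding Lemma 3.2(i), we find that the left side of the lemma is at most

$$C2^J+C\,\mathbb E\sum_{Q\text{ opened}}\ \sum_{I\in\mathcal P_Q}\big\{1+l_I+\log(1+x_Q)\big\}, \tag{3.5}$$

where $l_I$ is the depth of $I$ below $Q$.

A cell of $\mathcal P_Q$ is either $Q$ or a child of a cell $I'\subseteq Q$ with $b_{I'}>\sqrt{\eta_j}$. By (3.3) with $\tau=p$, and since $\alpha p>1$,

$$\sum_{Q\in\mathcal D_j}\sum_{I\in\mathcal P_Q}(1+l_I)\le2^j+2\sum_{i\ge j}(i-j+2)\,2^j2^{-(\alpha p-1)(i-j)}\le C2^j.$$

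Next, $\log y\le y$ gives $\nu\log(1+x_Q)\le l_I+2^{-l_I}(1+x_Q)^\nu$, and $\sum_{I\in\mathcal P_Q}2^{-l_I}=1$. By Lemma 3.4, expression (3.5) is therefore at most $C2^J\,\mathbb E(1+2^{-J}\mathcal E)^\nu$. Since $\nu<1$, this is at most $C'2^J+\frac12\mathbb E\,\mathcal E$. □

Define the target regret

$$\psi_n(s,L)=\begin{cases}(L^2n)^{D/(2s+D)},&s>D/2,\\ L\sqrt n\,\log_2(2n),&s=D/2,\\ Ln^{1-s/D},&s<D/2.\end{cases} \tag{3.6}$$

**Lemma 3.6.** *The inequality*

$$\mathbb E\sum_t\big[2(g_t+v_t)(v_t-\delta_t)+\delta_t^2\big]\le C2^J$$

*holds for $\delta_t=0$. If $2^J\ge\psi_T(s,L)$, it also holds for $\delta_t=m^f_t-m^c_t$.*

*Proof.* In both cases $|\delta_t|\le2\sqrt{\eta_{j(t)}}\le2$, and $\delta_t=(\vartheta^*_{j(t)})^T\Phi(X_t)$ for deterministic vectors $\vartheta_j^*$. In the first case $\vartheta^*_j=0$. In the second, we telescope the differences $P_{I'}-P_I$. Here $I$ runs over the cells of depth at least $j$ with $\eta_j<b_I\le\sqrt{\eta_j}$, and $I'$ runs over their children. Since $\|P_{I'}-P_I\|_{I'}\le2b_I$,

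$$|\vartheta_j^*|^2\le8\sum_{i\ge j}\pi_i^{-1}\sum_{I\in\mathcal D_i}b_I^2\,\mathbf 1\{\eta_j<b_I\le\sqrt{\eta_j}\}. \tag{3.7}$$

We use the usual argument for online gradient descent (Zinkevich, 2003). The projection does not increase $|\vartheta_j-\vartheta_j^*|^2$, and the gradient step changes it by

$$-2\eta_j(g_t+v_t)(v_t-\delta_t)+\eta_j^2(g_t+v_t)^2|\Phi(X_t)|^2.$$

Divide by $\eta_j$ and sum. By $\mathbb E_t(g_t+v_t)^2\le C$ and (2.3), the left side of the lemma is at most $C2^J+F$, where

$$F=\sum_{j\le J:\ \eta_j\le1}|\vartheta_j^*|^2/\eta_j.$$

It remains to show that $F\le C2^J$ in the second case.

Suppose $\alpha>1/2$, and let $\tau=\min(p,2)$, so that $\alpha\tau>1$. For the cells counted in (3.7), $b_I^2/\eta_j\le(b_I/\sqrt{\eta_j})^\tau$. Also $\pi_i^{-1}\le(1+i-j)^2(1+J-j)^2$. By (3.3),

$$F\le C\sum_{j\le J}2^j(1+J-j)^2\le C2^J.$$

Suppose $\alpha\le1/2$. Then $p>2$ and $\eta_J\ge LT^{-\alpha}$. Let $V_i=\sum_{I\in\mathcal D_i}b_I^2\mathbf 1\{b_I>\eta_J\}$. By (3.1), $V_i$ is at most both $L^22^{(1-2\alpha)i}$ and $\eta_J^{2-p}L^p2^{(1-\alpha p)i}$. Thus

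$$V_i\le L^2T^{1-2\alpha}\times\begin{cases}2^{-(1-2\alpha)(K-i)},&i\le K,\\2^{-(\alpha p-1)(i-K)},&i>K.\end{cases}$$

Use $\pi_i^{-1}\le K+1$ when $\alpha=1/2$ and $i\le K$, and $\pi_i^{-1}\le(1+|i-K|)^2$ otherwise. This gives $\sum_iV_i/\pi_i\le C\psi_T^2/T$. Since $\sum_j\eta_j^{-1}\le2T/2^J$, we conclude that $F\le C\psi_T^2/2^J\le C2^J$. □

**Theorem 3.1.** *Algorithm 1 depends only on $d$ and $D$, and uses $O((\log n\log\log n)^2)$ operations in round $n$. Let $0<p\le\infty$, $D/p<s\le d$, $L\ge1$ and $m\in\mathcal B(s,p,L)$. For every process satisfying (2.1) and every $n\ge1$, the following hold with $C=C(d,D,s,p)$.*

*(a) If $\mu_t=m(X_t)$ for all $t$, then*

$$\mathbb E\sum_{t\le n}(\widehat Y_t-m(X_t))^2\le C(L^2n)^{D/(2s+D)}.$$

*(b) For arbitrary $\mu_t$,*

$$\mathbb E\sum_{t\le n}\big[(\widehat Y_t-Y_t)^2-(m(X_t)-Y_t)^2\big]\le C\psi_n(s,L).$$

*In particular, on every individual sequence with $|Y_t|\le1$, the regret against the best function in $\mathcal B(s,p,L)$ is at most $C\psi_n(s,L)$.*

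*Proof.* Both bounds grow geometrically from one epoch to the next, so it suffices to prove them for an initial part of one epoch, with $T$ in place of $n$. Let $\mathcal R$ be the expected regret over those rounds. In case (a), $\mathcal R=\mathbb E\,\mathcal E$. Put $\psi=(L^2T)^{1/\gamma}$ in case (a) and $\psi=\psi_T(s,L)$ in case (b).

Each round adds at most $\mathbb E(\widehat Y_t-\mu_t)^2\le25$ to $\mathcal R$. So we may assume that $K\ge K_0$ and $\psi\le T$, and the latter implies $L\le T^\alpha$. Take $J=\lceil\log_2\psi\rceil\le K$. Then (3.2) holds, because for $\alpha\le1/2$ we have $(L^2T)^{1/\gamma}=T(LT^{-\alpha})^{2/\gamma}\le LT^{1-\alpha}$.

Let $\delta_t=0$ in case (a) and $\delta_t=m_t^f-m_t^c$ in case (b). Write $a=u_t-m^c_t$ and $b=v_t-\delta_t$. Since $(a+b)^2\ge a^2/2-b^2$ and $b^2\le2v_tb+\delta_t^2$,

$$\begin{aligned}(u_t+v_t-Z_t)^2-(m^c_t+\delta_t-Z_t)^2&=2g_t(a+b)-(a+b)^2\\&\le\big[2g_ta-a^2/2\big]+\big[2(g_t+v_t)b+\delta_t^2\big].\end{aligned}$$

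The first bracket equals $\frac12[(u_t-Z'_t)^2-(m_t^c-Z'_t)^2]$. Lemmas 3.5 and 3.6 bound the expected sums of the two brackets. By Lemma 3.2(i), the outer mixture has expected regret at most $C(J+1)$ against forecaster $J$. Hence

$$\mathbb E\sum_t\big[(\widehat Y_t-Z_t)^2-(m^c_t+\delta_t-Z_t)^2\big]\le C2^J+\tfrac14\mathbb E\,\mathcal E. \tag{3.8}$$

Let $\Delta_t=m_t^c+\delta_t-m(X_t)$. Then

$$\mathbb E_t\big[(m^c_t+\delta_t-Z_t)^2-(m(X_t)-Z_t)^2\big]=\Delta_t^2+2\Delta_t\big(m(X_t)+\widehat Y_t-2\mu_t\big).$$

By (3.4), this is at most $C\eta_{j(t)}$ in case (b). In case (a) the last parenthesis equals $\widehat Y_t-m(X_t)$, so the expression is at most $5\eta_{j(t)}+\frac14(\widehat Y_t-m(X_t))^2$. In both cases (2.3) and (3.8) give

$$\mathbb E\sum_t\big[(\widehat Y_t-Z_t)^2-(m(X_t)-Z_t)^2\big]\le C2^J+\tfrac12\mathbb E\,\mathcal E. \tag{3.9}$$

By (2.5), the left side equals $2\mathcal R+\mathbb E\,\mathcal E$. Therefore $\mathcal R\le C2^J\le2C\psi$.

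The algorithm is deterministic, so on an individual sequence there is no expectation, and the bound holds for all $m$ at once. The operation count is (2.6). □

For fixed $L$, the order in (a) is optimal already for a uniform iid design. Otherwise, averaging the prediction functions would contradict the classical minimax lower bound (Stone, 1982). The orders in (b) are also optimal. Section A.3 verifies this, including the critical case, by the random sign argument of Rakhlin & Sridharan (2014).

**Proposition 3.1.** *Let $D/p<s<d$. There is $c>0$ such that, for all large $n$, every forecaster has regret at least $c\,\psi_n(s,1)$ against $\mathcal B(s,p,1)$ on some sequence with $|Y_t|\le1$. For a randomized forecaster this holds for the expected regret.*

## 4. Extensions

### 4.1. Independent observations

Let $\widehat m_t(x)$ be the prediction that Algorithm 1 would make in round $t$ if $X_t=x$. In epoch $K$, draw a round $\tau_K$ uniformly and independently of the data. Run a second copy of the algorithm, and freeze it just before that round. For $2^{K+1}\le n<2^{K+2}$, put $\widetilde m_n=\widehat m_{\tau_K}$. Updating this estimate and evaluating it at a point both have cost (2.6).

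**Corollary 4.1.** *Suppose the pairs $(X_t,Y_t)$ are iid and satisfy (2.1) with $\mu_t=m(X_t)$, where $m\in\mathcal B(s,p,L)$. For every design distribution $P_X$ and all $n\ge2$,*

$$\mathbb E\int(\widetilde m_n-m)^2\,dP_X\le CL^{2D/(2s+D)}n^{-2s/(2s+D)}.$$

*Proof.* Since $X_t$ is independent of $\widehat m_t$, the left side is the average of $\mathbb E(\widehat Y_t-m(X_t))^2$ over epoch $K$. That epoch has more than $n/4$ rounds, and Theorem 3.1(a) applies. □

Take $D=1$, $s=d$, $p=\infty$ and a design density bounded below. Under the normalization (2.1), this recovers the rate of Theorem 3.3 of Gu & Lafferty (2012). The same estimator attains the rate for every smaller real $s$. The case $p<2$ gives the spatial adaptation that they proposed as future work.

### 4.2. Smoothness that varies by region

Liautaud et al. (2025) also allow the exponent to change across the domain. To cover this, fix a depth $H_0$. For each cell $U$ of depth at most $H_0$, run a copy of Algorithm 1 on the points in $U$, rescaled to the unit cube. Mix the copies with responses $Y_t$ and prior weights $4^{-\mathrm{depth}(U)}$, where copy $U$ is awake when $X_t\in U$. The update time grows by a factor $H_0+1$.

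**Corollary 4.2.** *Consider any sequence with $|Y_t|\le1$ and any partition into cells $U$ of depth at most $H_0$. Suppose the rescaled restriction of $m$ to $U$ lies in $\mathcal B(s_U,p_U,L_U)$, and that $n_U$ points fall in $U$. Then the regret against $m$ is at most*

$$\sum_{U:\ n_U>0}C(d,D,s_U,p_U)\,\big\{\psi_{n_U}(s_U,L_U)+\mathrm{depth}(U)\big\}.$$

*Proof.* The proof of Lemma 3.2(i) applies to this mixture, whose prior weights sum to at most 2. Take $\mathcal S$ to be the visited cells of the partition, and apply Theorem 3.1(b) in each. □

### 4.3. Other losses

Let $\ell_t$ be any sequence of differentiable losses that are $\lambda$-strongly convex and $G$-Lipschitz on $[-4,4]$. The logistic loss is an example. Set $Z_t=\widehat Y_t-2\ell_t'(\widehat Y_t)/\lambda$ in Algorithm 1, and take $\rho$ sufficiently small in terms of $G/\lambda$. In case (b), the proof of (3.9) uses only the bounds on $Z_t$, so (3.9) remains valid. Strong convexity gives

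$$\ell_t(\widehat Y_t)-\ell_t(m(X_t))\le\frac\lambda4\Big\{(\widehat Y_t-Z_t)^2-(m(X_t)-Z_t)^2-(\widehat Y_t-m(X_t))^2\Big\}.$$

The regret is therefore again $O(\psi_n(s,L))$, with a constant that also depends on $G$ and $\lambda$.

## 5. Summary and Conclusions

Sequential local polynomial smoothing can attain the minimax rate without independent covariates, without known or homogeneous smoothness, and in polylogarithmic time per observation. The same algorithm has minimax regret for arbitrary bounded responses. The logarithmic factors are removed by starting each local fit from past predictions, whose accuracy is guaranteed by the regret bound itself.

The algorithm needs an upper bound on the signal and the noise level. Its guarantees under noise hold in expectation, and its memory can be nearly linear in $n$. We have not optimized the constants or run experiments. Two natural questions remain: whether constant update time is possible for adversarial responses, and whether the result extends to additive models with arbitrary covariates.

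## A. Proofs

### A.1. Proof of Lemma 3.1

Let $P_I^*$ be a best polynomial approximation of $m$ in $L^p(I)$, and put $e_I=|I|^{-1/p}\|m-P_I^*\|_{L^p(I)}$. We use Whitney's inequality in its summed form (see DeVore & Popov, 1988). For $0<p\le\infty$, it states that the best piecewise polynomial approximation on the dyadic cubes of side $h$ has $L^p$ error at most $C\omega_d(m,h)_p$. The partition $\mathcal D_i$ refines the cubes of side $2^{-\lfloor i/D\rfloor}$, so

$$\|(e_I)_{I\in\mathcal D_i}\|_{\ell^p}\le CL2^{-(\alpha-1/p)i}.$$

For a child $I'$ of $I$, equivalence of quasi-norms on polynomials gives $\sup_{I'}|P^*_{I'}-P^*_I|\le Ce_I$. By continuity of $m$, we have $P^*_I(x)\to m(x)$ as $I$ shrinks to $x$. Telescoping gives, for $I\in\mathcal D_i$,

$$b_I\le C\sum_{k\ge i}\ \max_{I'\in\mathcal D_k,\ I'\subseteq I}e_{I'}.$$

Take $\ell^p$ norms over $I$, using the triangle inequality if $p\ge1$ and subadditivity of $p$th powers if $p<1$. The resulting series is geometric because $\alpha>1/p$, and (3.1) follows with $CL$ in place of $L$. □

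### A.2. Proof of Lemma 3.2

(i) All predictions lie in $[-4,4]$. In the outer mixture,

$$a_t-z_t=2(\widehat Y_t-\mu_t)-2\epsilon_t,$$

and in an inner mixture,

$$a_t-z_t=2(u_t+v_t+\widehat Y_t-2\mu_t)-4\epsilon_t.$$

So in either case $a_t-z_t=h_t-c\,\epsilon_t$, where $h_t$ is $\mathcal F_t$-measurable, $|h_t|\le20$ and $0\le c\le4$.

For an awake expert put $\Delta_e=a_t-a_{e,t}$ and $y_e=2\rho h_t\Delta_e$. Then $|y_e|\le1/2$, and $R_e$ increases by $2(a_t-z_t)\Delta_e-\Delta_e^2$. Since $\rho-32\rho^2\ge1600\rho^2$,

$$\mathbb E_te^{\rho[2(a_t-z_t)\Delta_e-\Delta_e^2]}\le e^{y_e-(\rho-32\rho^2)\Delta_e^2}\le e^{y_e-y_e^2}\le1+y_e.$$

The $y_e$ have mean zero under the current weights of the awake experts. Hence $\sum_ew_e\exp(\rho R_e)$ is a supermartingale. Finally,

$$\rho R_e\le w_e\exp(\rho R_e)+\log(1/w_e).$$

Sum this over $e\in\mathcal S$, extend the first sum on the right to all experts, and take expectations.

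(ii) Let $\theta^*$ be the coefficient vector of $P$, and consider $(\theta-\theta^*)^TM(\theta-\theta^*)$. Its initial value is $\|P-P_0\|_I^2/\varsigma$. The projection does not increase it, because $\theta^*$ lies in the slab. Let $\lambda_t=\phi^TM^{-1}\phi$, computed with the updated $M$. The update (2.2) changes the quantity by

$$(a_t-P(X_t))^2-2(a_t-z_t)(a_t-P(X_t))+\lambda_t(a_t-z_t)^2.$$

The first two terms sum to $(P(X_t)-z_t)^2-(a_t-z_t)^2$, so summing over rounds gives the stated inequality. The determinant of $M$ is multiplied by $(1-\lambda_t)^{-1}\ge e^{\lambda_t}$ in round $t$. Therefore

$$\sum_t\lambda_t\le\log\det(\varsigma M)\le C\log(1+N\varsigma),$$

where $M$ is the final matrix. □

### A.3. Proof of Proposition 3.1

Let the $X_t$ be iid uniform, and let the $Y_t$ be independent uniform signs. Every forecaster has expected total loss at least $n$. Fix a nonzero smooth function $\varphi$ supported in the interior of the cube, and let $\varphi_I$ be its affine copy on $I$. Put $S_I=\sum_{t\le n}Y_t\varphi_I(X_t)$. For $I\in\mathcal D_i$ with $2^i\le n$, we have $\mathbb ES_I^2\ge cn2^{-i}$ and $\mathbb ES_I^4\le C(n2^{-i})^2$. Hölder's inequality then gives $\mathbb E|S_I|\ge c\sqrt{n2^{-i}}$.

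For a set $\mathcal I$ of such depths, define

$$m=\kappa\sum_{i\in\mathcal I}2^{-\alpha i}\sum_{I\in\mathcal D_i}\operatorname{sign}(S_I)\,\varphi_I.$$

On a cell of depth $k$, approximate the terms with $i\le k$ by their Taylor polynomials and the others by zero. Since $s<d$, the error is at most

$$C\kappa\sum_i2^{-\alpha i}\min\{1,2^{-(k-i)d/D}\}\le C\kappa2^{-\alpha k}.$$

Also $\sup|m|\le C\kappa2^{-\alpha\min\mathcal I}$. So $m\in\mathcal B(s,p,1)$ for small $\kappa$. The expected regret against $m$ is at least

$$\mathbb E\sum_t\big[2Y_tm(X_t)-m(X_t)^2\big]\ge c\kappa\sqrt n\sum_{i\in\mathcal I}2^{(1/2-\alpha)i}-C\kappa^2n\,2^{-2\alpha\min\mathcal I}.$$

If $\alpha>1/2$, take a single depth with $2^i\asymp n^{1/\gamma}$. If $\alpha<1/2$, take a single depth with $2^i\asymp n$. If $\alpha=1/2$, take all depths with $\sqrt n\le2^i\le n$. In each case the right side is at least $c\,\psi_n(s,1)$ for a sufficiently small fixed $\kappa$. Some realization of the sequence has at least this regret. □
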